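# A Short Convergence Proof for Hyper-parameter Optimization with Cubic Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many hyper-parameter optimization problems offer no hyper-gradient. Shen, Yang, Li, Kwok and Yao treat them by applying cubic regularization to a stochastic relaxation. They show that this finds an approximate second-order stationary point even when the lower-level problem is solved inexactly. The usual analysis of such a method rests on three tools: the characterization of global minimizers of a cubic model, a matrix concentration inequality, and a union bound over the iterations. In this paper, we prove their theorem with none of the three. First, elementary calculus gives one inequality that covers accurate and inaccurate steps alike. Then we sum it and apply Markov's inequality once. The proof uses no cited result, and it keeps the original algorithm, assumptions, numerical tolerances and rates.

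## 1 Introduction

The quality of a learned model depends on choices made before training, such as the loss function or the regularizer. These choices are often discrete, and they are often scored by non-differentiable metrics. Stochastic relaxation restores smoothness by optimizing a distribution over the choices. Shen et al. [1] minimize the relaxed objective by cubic regularization. Their main result [1, Theorem 3.7] says that $\mathcal O(\epsilon^{-1.5})$ iterations, each training $\bar{\mathcal O}(\epsilon^{-2}\log(1/\delta))$ models inexactly, yield an $\epsilon$-second-order stationary point with probability $1-\delta$.

Their proof adapts [2] and passes through ten lemmas. It uses a sharp curvature bound for the cubic subproblem and separate Bernstein inequalities for vectors and matrices. It also needs accurate estimates at every iteration. The theorem requires less than this, as our three contributions show:

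- We replace the sharp curvature bound by the ordinary second-derivative test. This loses a factor of two, but the tolerances of [1] survive the loss.
- We treat the gradient and Hessian noise as a single Euclidean vector. The Hessian needs only accuracy $\sqrt{\rho\epsilon}$, so measuring it crudely affects only a lower-order term of the batch size.
- We let an inaccurate step pay a penalty that is exponential in its error. One exponential moment then controls the whole run, and the batch size does not depend on the number of iterations.

## 2 Related Works

### 2.1 Cubic Regularization

Nesterov and Polyak [3] established the basic dichotomy, which we keep: a long step decreases the objective, and a short step ends near a stationary point. Their Proposition 1 shows that a global minimizer $\Delta$ of a cubic model with matrix $B$ satisfies

$$B+\tfrac{\rho}{2}\|\Delta\|I\succeq0. \tag{1}$$

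This is stronger than the second-derivative test, because the Hessian of the model contains the additional term $\rho\Delta\Delta^\top/(2\|\Delta\|)$. The stochastic analyses [1; 2] use (1), as does the short deterministic analysis of Wang et al. [4].

Ways around (1) are known for adaptive algorithms. Cartis, Gould and Toint obtain the model decrease from optimality along a line [5, Lemma 3.3], and second-order guarantees from local conditions [6]. We borrow both ideas. Their algorithms can reject a step and raise the regularization, whereas here the regularization and the permitted bias are fixed in advance.

### 2.2 Analysis of Sampling Errors

Tripuraneni et al. [2] use matrix Bernstein and make all iterations accurate simultaneously. Recent work such as [7] also applies separate vector and matrix Bernstein inequalities. Chayti, Jaggi and Doikov [8] instead add up the errors along the trajectory, allowing bias, and this is the closest precedent for our last step. Their Theorem 3.3 holds in expectation and up to an absolute constant, so as stated it gives neither the confidence level nor the tolerances of [1]. Scheinberg and Xie [9] allow inaccurate iterations in a high-probability analysis, using an acceptance test to limit the damage.

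Our Lemma B.2 is a form of an inequality of Pinelis and Sakhanenko [10]. We include its standard proof, which follows Pinelis [11] and also appears in [12, Appendix B.1].

## 3 Methodology

### 3.1 Problem Formulation

Let $h^*(z)$ be the validation metric of the exact lower-level solution for hyper-parameter $z$, and let $h(z)$ be that of the approximate solution. In [1] these are written $H(w^*(z),z;D_{\rm val})$ and $H(w'(z),z;D_{\rm val})$. The goal is to minimize

$$\mathcal J(\theta)=\mathbb E_{z\sim p_\theta}[h^*(z)],\qquad\theta\in\mathbb R^d .$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

### 3.2 The Cubic Algorithm

Put $u=\nabla\log p_\theta(z)$ and $U=uu^\top+\nabla^2\log p_\theta(z)$. A sample $z$ gives the gradient estimate $s(\theta;z)=h(z)u$ and the Hessian estimate $A(\theta;z)=h(z)U$.

Iteration $m$ of [1, Algorithm 1] draws fresh independent samples $z^1,\dots,z^K\sim p_{\theta^m}$ and computes

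$$g^m=\frac1K\sum_{k}s(\theta^m;z^k),\qquad B^m=\frac1K\sum_{k}A(\theta^m;z^k).$$

It then sets $\theta^{m+1}=\theta^m+\Delta^m$, where

$$\Delta^m\in\arg\min_\Delta\Big\{(g^m)^\top\Delta+\tfrac12\Delta^\top B^m\Delta+\tfrac\rho6\|\Delta\|^3\Big\}. \tag{2}$$

Ties may be broken by any measurable rule.

### 3.3 Theoretical Analysis

The definition and the assumptions are those of [1].

**Definition 3.1.** A point $\theta$ is an *$\epsilon$-second-order stationary point* if $\|\nabla\mathcal J(\theta)\|\le\epsilon$ and $\nabla^2\mathcal J(\theta)\succeq-\sqrt{\rho\epsilon}\,I$.

**Assumption 3.2.** For all $\theta$ and $z$, with expectations under $p_\theta$:

(i) $\mathcal J$ is bounded below and has a $\rho$-Lipschitz Hessian.

(ii) $\|\nabla\log p_\theta(z)\|\le Q_1$ and $\|\nabla^2\log p_\theta(z)\|\le Q_2$.

(iii) $\mathbb E\|s-\mathbb Es\|^2\le\sigma_1^2$ and $\|s-\mathbb Es\|\le M_1$.

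(iv) $\mathbb E\|A-\mathbb EA\|\le\sigma_2$ and $\|A-\mathbb EA\|\le M_2$.

Let $v$ be any uniform bound on $\mathbb E\|A-\mathbb EA\|^2$. By (iv), $v=M_2\sigma_2$ always works. The lower-level tolerance, also from [1], is

$$|h(z)-h^*(z)|\le\min\Big\{\frac{\epsilon}{64Q_1},\ \frac{\sqrt{\rho\epsilon}}{72(Q_1^2+Q_2)}\Big\}\quad\text{for all }z. \tag{3}$$

It enters only through the following bound, proved in Appendix A.

**Proposition 3.3.** *Under Assumption 3.2 and (3), $\|\mathbb Es-\nabla\mathcal J\|\le\epsilon/64$ and $\|\mathbb EA-\nabla^2\mathcal J\|\le\sqrt{\rho\epsilon}/72$ at every $\theta$.*

For $\epsilon>0$ and $0<\delta<1$, define

$$\gamma=10^{-4},\qquad \tau=\frac1{63}-\frac1{64},\qquad \lambda=\frac2\tau\log\frac{4}{\gamma\delta},$$

$$L=\frac{M_1}{\epsilon}+\frac{\sqrt d\,M_2}{\sqrt{\rho\epsilon}},\qquad V=\frac{\sigma_1^2}{\epsilon^2}+\frac{dv}{\rho\epsilon},\qquad D=\frac{\sqrt\rho\,(\mathcal J(\theta^0)-\inf\mathcal J)}{\epsilon^{1.5}}.$$

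The main theorem is proved in Appendix B. We have not optimized its absolute constants.

**Theorem 3.4.** *Suppose that Assumption 3.2 and (3) hold. Let $K\ge\lambda\max\{L,2V/\tau\}$ and $N=1+\lfloor2D/\gamma\rfloor$. With probability at least $1-\delta$, the algorithm produces an $\epsilon$-second-order stationary point $\theta^M$ with $M\le N$.*

For small $\epsilon$ and $\delta$, this gives

$$K=\mathcal O\Big(\frac1{\epsilon^2}\log\frac1\delta\Big),\qquad M=\mathcal O\Big(\frac{\sqrt\rho\,(\mathcal J(\theta^0)-\inf\mathcal J)}{\epsilon^{1.5}}\Big),$$

which is [1, Theorem 3.7], with no hidden logarithm in $K$. Two aspects deserve comment.

- *The index $M$.* As in the proof in [1, Appendix B.2], $M$ depends on the run. At the cost of a $\log N$ term in $\lambda$, the step length identifies it, so that $\theta^M$ can be the last iterate computed (Appendix D.1).
- *The dimension.* The statement in [1] does not track $d$, while its lemmas have a factor $\log d$ in every term. Our leading term $\sigma_1^2\epsilon^{-2}\log(1/\delta)$ is free of $d$, and our lower-order Hessian terms are at most linear in $d$. Exchanging one lemma gives logarithmic dependence in all terms (Appendix D.2).

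**Comparison with existing works.** The proofs in [1; 2] relate stationarity to the step length, the step length to the model decrease, and the model decrease to the true decrease. All of this takes place on an event where every estimate is accurate. Here a single deterministic inequality (Lemma B.1) links stationarity to the true decrease for errors of any size. Its error term is exactly the quantity that an exponential moment controls, so no tail bound has to be derived. Appendix C compares the ingredients.

## 4 Conclusion

We have proved the convergence theorem of Shen et al. from Taylor's formula, elementary conditions at a minimum, and Markov's inequality. The global theory of the cubic subproblem and matrix concentration are both unnecessary for it, and the estimates need not be accurate at every iteration.

## A Proof of Proposition 3.3

*Proof.* We have $\nabla p_\theta=p_\theta u$ and $\nabla^2p_\theta=p_\theta U$, with $\|u\|\le Q_1$ and $\|U\|\le Q_1^2+Q_2$. Also $p_{\theta'}\le e^{Q_1}p_\theta$ whenever $\|\theta'-\theta\|\le1$. Dominated convergence therefore lets us differentiate $\mathcal J$ twice under the integral, which gives

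$$\mathbb Es-\nabla\mathcal J=\mathbb E[(h-h^*)u],\qquad \mathbb EA-\nabla^2\mathcal J=\mathbb E[(h-h^*)U].$$

Now apply (3). $\square$

## B Proofs for the Cubic Algorithm

Substitute $\theta=\sqrt{\epsilon/\rho}\,x$ and put $f(x)=\sqrt\rho\,\epsilon^{-1.5}\mathcal J(\theta)$. This divides gradients by $\epsilon$ and Hessians by $\sqrt{\rho\epsilon}$, and we rescale $s,g^m$ and $A,B^m$ in the same way. Then $f$ has a 1-Lipschitz Hessian, $f(x^0)-\inf f=D$, and the update is (2) with $\rho=1$. Definition 3.1 becomes $\|\nabla f\|\le1$ and $\nabla^2f\succeq-I$. We call such points *stationary*.

### B.1 Preliminary Lemmas

**Lemma B.1.** *Let $\|g-\nabla f(x)\|\le\eta$ and $\|B-\nabla^2f(x)\|\le\eta$, with $B$ symmetric. Let $\Delta$ minimize $c(y)=g^\top y+\frac12y^\top By+\frac16\|y\|^3$. If $x+\Delta$ is not stationary, then for every $\lambda\ge189$,*

$$f(x+\Delta)-f(x)\le-\gamma+e^{\lambda(\eta-1/63)}.$$

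*Proof.* Put $r=\|\Delta\|$. The Hessian of $\frac16\|y\|^3$ is $\frac12(\|y\|I+yy^\top/\|y\|)\preceq\|y\|I$, and it is zero at $y=0$. So the conditions $c(\Delta)\le c(-\Delta)$, $\nabla c(\Delta)=0$ and $\nabla^2c(\Delta)\succeq0$ give

$$g^\top\Delta\le0,\qquad g+B\Delta=-\tfrac r2\Delta,\qquad B\succeq-rI .$$

The first two imply $g^\top\Delta+\frac12\Delta^\top B\Delta=\frac12g^\top\Delta-\frac14r^3\le-\frac14r^3$.

For $0\le t\le1$ we have $\|\nabla^2f(x+t\Delta)-B\|\le\eta+tr$. Taking $t=1$, integrating once, and integrating twice give, respectively,

$$\nabla^2f(x+\Delta)\succeq-(2r+\eta)I,$$

$$\|\nabla f(x+\Delta)\|\le\|g+B\Delta\|+\eta+\eta r+\tfrac12r^2=r(r+\eta)+\eta,$$

$$f(x+\Delta)-f(x)\le-\tfrac14r^3+\eta r+\tfrac12\eta r^2+\tfrac16r^3=\eta\big(r+\tfrac12r^2\big)-\tfrac1{12}r^3. \tag{4}$$

If $2r+\eta\le1$, then $r(r+\eta)+\eta\le r+\eta\le1$, and the first two bounds make $x+\Delta$ stationary. Hence $2r+\eta>1$.

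**Case 1: $\eta\le1/63$.** Then $r>0.49$, so $r+\frac12r^2=(r^{-2}+\frac12r^{-1})r^3\le5.19\,r^3$. The right side of (4) is at most

$$\frac{5.19-5.25}{63}\,r^3\le-\frac{0.49^3}{1050}<-\gamma .$$

**Case 2: $q:=63\eta>1$.** Then $\eta(r+\frac12r^2)\le\max\{q,r\}^3/42\le(q^3+r^3)/42$. The right side of (4) is at most

$$q^3/42\le-\gamma+q^3\le-\gamma+e^{3(q-1)}\le-\gamma+e^{\lambda(\eta-1/63)}.\qquad\square$$

**Lemma B.2.** *If $Y_1,\dots,Y_K$ are independent mean-zero random vectors in a Euclidean space and $\|Y_k\|\le1$, then*

$$\mathbb E\exp\Big\|\sum_kY_k\Big\|\le2\exp\Big(\sum_k\mathbb E\|Y_k\|^2\Big).$$

*Proof.* The function $\Phi(x)=\cosh\|x\|$ is smooth. Its Hessian has radial eigenvalue $\cosh\|x\|$ and tangential eigenvalue $\sinh\|x\|/\|x\|$, so $\nabla^2\Phi\preceq\Phi I$. For $\|y\|\le1$ and $t\ge0$ we have $\Phi(x+ty)\le e^t\Phi(x)$. Since $\int_0^1(1-t)e^t\,dt<1$, Taylor's formula gives

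$$\Phi(x+y)\le(1+\|y\|^2)\,\Phi(x)+\langle\nabla\Phi(x),y\rangle. \tag{5}$$

Add the $Y_k$ one at a time. The last term of (5) has mean zero, so $\mathbb E\Phi(\sum_kY_k)\le\prod_k(1+\mathbb E\|Y_k\|^2)$. Finally, use $e^{\|x\|}\le2\Phi(x)$ and $1+a\le e^a$. $\square$

### B.2 Proof of Theorem 3.4

*Proof.* Condition on the run before iteration $m$. Let $X_k\in\mathbb R^{d+d^2}$ list the entries of the rescaled noises $s-\mathbb Es$ and $A-\mathbb EA$ at the $k$-th sample. These vectors are independent and have mean zero. The Frobenius norm is at most $\sqrt d$ times the spectral norm, so $\|X_k\|\le L$ and $\mathbb E\|X_k\|^2\le V$. Put

$$\xi_m=\Big\|\frac1K\sum_kX_k\Big\|,\qquad Z_m=e^{\lambda(\xi_m-\tau)}.$$

Since $K\ge\lambda L$, Lemma B.2 applies to $Y_k=\lambda X_k/K$. Using $K\ge2\lambda V/\tau$ and then averaging over the past, we get

$$\mathbb EZ_m\le2e^{\lambda^2V/K-\lambda\tau}\le2e^{-\lambda\tau/2}=\gamma\delta/2. \tag{6}$$

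The spectral norm is at most the Frobenius norm. By Proposition 3.3, the errors of $g^m$ and $B^m$ are therefore both at most $\eta=1/64+\xi_m$, and $\eta-1/63=\xi_m-\tau$.

Suppose that none of $x^1,\dots,x^N$ is stationary. As $\lambda\ge189$, summing Lemma B.1 gives

$$-\frac{\gamma N}2\le-D\le f(x^N)-f(x^0)\le-\gamma N+\sum_{m=0}^{N-1}Z_m .$$

Thus $\sum_{m<N}Z_m\ge\gamma N/2$. By (6) and Markov's inequality, this has probability at most $\delta$. $\square$

## C Comparison among Different Proofs

Table 1 compares our proof with the two closest high-probability analyses. For [2], it refers to the case of an exact subproblem solver.

**Table 1:** Ingredients of the convergence proofs.

| | Tripuraneni et al. [2] | Shen et al. [1] | This paper |
|---|---|---|---|
| Biased estimates | No | Yes | Yes, same tolerances as [1] |
| Curvature of the model | Global condition (1) | Global condition (1) | Second-derivative test |
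| Concentration | Matrix Bernstein | Vector and matrix Bernstein | One Euclidean moment bound, proved in full |
| From one step to the run | Union bound | Left implicit | Markov's inequality |

## D Two Complements

Neither result below is needed for Theorem 3.4.

### D.1 A Stopping Rule

**Proposition D.1.** *In Theorem 3.4, replace $\delta$ by $\delta/N$ in the definition of $\lambda$. Stop after the first step with $\|\Delta^m\|\le0.49\sqrt{\epsilon/\rho}$. With probability at least $1-\delta$, the algorithm stops within $N$ steps at an $\epsilon$-second-order stationary point.*

*Proof.* By (6), $\Pr(\xi_m>\tau)\le\mathbb EZ_m\le\delta/N$. So with probability at least $1-\delta$, each of the first $N$ steps of the unstopped run has $\eta\le1/63$. On this event, the calculation in Case 1 of Lemma B.1 shows that every step with $r>0.49$ lowers $f$ by more than $\gamma$. Since $\gamma N>D$, some step has $r\le0.49$. The first such step satisfies $2r+\eta\le1$, so it ends at a stationary point. $\square$

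### D.2 Logarithmic Dependence on the Dimension

**Proposition D.2.** *Theorem 3.4 also holds with*

$$L=\frac{M_1}\epsilon+\frac{M_2}{\sqrt{\rho\epsilon}},\qquad V=\frac{2\sigma_1^2}{\epsilon^2}+\frac{2v}{\rho\epsilon},\qquad\lambda=\frac2\tau\log\frac{4(d+1)}{\gamma\delta}.$$

Up to an absolute constant, this is the batch size in [1, Lemmas B.3 and B.5], where the second moment $v$ is written $\sigma_2^2$. The proof uses the trace exponential [13] and the scalar estimate behind the mean value trace inequality of [14].

*Proof.* Arrange the rescaled noise as the symmetric matrix

$$X_k=\begin{pmatrix}0&(s-\mathbb Es)^\top\\ s-\mathbb Es&A-\mathbb EA\end{pmatrix}.$$

The spectral norm of such a matrix lies between the maximum and the sum of the norms of its vector and matrix blocks. So Appendix B.2 applies unchanged, once we prove Lemma B.2 for symmetric matrices of order $d+1$, in spectral norm, with prefactor $2(d+1)$.

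Take $\Phi(S)=\operatorname{tr}e^S$. For symmetric $S,Y$ with $\|Y\|\le1$, put $\varphi(t)=\Phi(S+tY)$. Then $\varphi'(t)=\operatorname{tr}(Ye^{S+tY})\le\varphi(t)$, so $\varphi(t)\le e^t\varphi(0)$ for $t\ge0$. The derivative of $e^W$ in direction $Y$ is $\int_0^1e^{\alpha W}Ye^{(1-\alpha)W}d\alpha$. In an orthonormal eigenbasis of $W=S+tY$, with eigenvalues $w_i$, convexity of the scalar exponential gives

$$\varphi''(t)=\sum_{i,j}Y_{ij}^2\int_0^1e^{\alpha w_i+(1-\alpha)w_j}d\alpha\le\sum_{i,j}Y_{ij}^2\,\frac{e^{w_i}+e^{w_j}}2=\operatorname{tr}(Y^2e^W)\le\|Y\|^2\varphi(t).$$

Hence (5) holds for this $\Phi$. The same induction, starting from $\Phi(0)=d+1$, gives

$$\mathbb E\Phi\Big(\pm\sum_kY_k\Big)\le(d+1)\exp\Big(\sum_k\mathbb E\|Y_k\|^2\Big).$$

The claim follows from $e^{\|S\|}\le\Phi(S)+\Phi(-S)$. $\square$
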